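\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qi}{\mathsf{Q}^{-1}}
\allowdisplaybreaks

\title{The Optimal Wringing Term for Multiple-Access Channels with General Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kosut's second-order converse for the two-user multiple-access channel at average error probability $\eps$ contains a term produced by wringing. This term is governed by the slope $\kappa$, at zero, of the sum capacity as a function of the wringing dependence allowed between the inputs. We determine how far it can be lowered for general alphabets. Its coefficient, previously at least $2\sqrt{\kappa\log(1/(1-\eps))}$, is reduced to $\sqrt{2\kappa\log(1/(1-\eps))}$. For each $\kappa>0$ we then construct a memoryless channel with countably infinite alphabets whose second-order sum-rate coefficient has exactly this value for every $\eps\in(0,1)$. The best sum rates on this channel approach capacity from above, however small $\eps$ is. More generally, among channels without cost constraints whose information variance stabilizes at a value $V$, we find the largest possible coefficient as a function of $(\kappa,V,\eps)$. Finally, bounded information variance alone does not imply an $O(1/\sqrt n)$ converse. With countable alphabets, the excess over capacity can have order $n^{-\rho}$ for any $\rho\in(0,1/2)$, or $(\log n)^{-\rho}$ for any $\rho>1$.
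\end{abstract}

\section{Introduction}

The capacity region of the multiple-access channel (MAC) is described by independent inputs \cite{Ahlswede71,Liao}. When a code has a fixed positive error probability, however, the message pairs that it decodes correctly need not form a product set, and on those pairs the inputs are dependent. The strong converses of Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede82}, and the Gaussian one of Fong and Tan \cite{FongTan}, remove most of this dependence by passing to a subcode. This step is called wringing.

Kosut \cite{Kosut} made wringing efficient enough to give a remainder of order $1/\sqrt n$ at blocklength $n$. He introduced the wringing dependence, and with it the sum capacity $C(\delta)$ obtained when the inputs may have wringing dependence up to $\delta$. Write $C=C(0)$, and let $R^\star(n,\eps)$ be the best sum rate at average error probability $\eps$. For arbitrary alphabets, \cite[Thm.~7]{Kosut} states that
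\begin{equation}\label{eq:kosut}
R^\star(n,\eps)\le C+\inf_{\eps<\lambda<1}\left[2\sqrt{C'(0)\log\frac{\lambda}{\lambda-\eps}}+\sqrt{\frac{V_{\max}}{1-\lambda}}\right]\frac1{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),
\end{equation}
where $V_{\max}$ bounds the conditional variance of the information density. We call the first summand in the brackets the \emph{wringing term}. It has no counterpart in point-to-point coding \cite{PPV}, nor in the normal approximations achieved by random codes on the MAC \cite{Scarlett}.

Recent converses avoid this term for many channels. Tan \cite{Tan} found the second-order region of the Gaussian MAC at its corner points. Yavas and Tan \cite{YavasTan} found the second-order weighted sum rate for a broad class of finite-alphabet MACs, including the binary adder channel. Both answers are normal approximations, and for the adder channel with $\eps<1/2$ the true coefficient is negative while Kosut's bound is positive. One might conclude that the wringing term is always an artifact of the proof. But these arguments depend on Gaussian structure or on finite alphabets. For general channels we know of no improvement on \eqref{eq:kosut}, and of no matching lower bound.

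We show that the constant $2$ in the wringing term can be lowered to $\sqrt2$ and no further. Every MAC with finite $C$, $C'(0)$ and $V_{\max}$ satisfies
\begin{equation}\label{eq:intro-upper}
R^\star(n,\eps)\le C+\left[\sqrt{2C'(0)\log\frac1{1-\eps}}+\sqrt{\frac{\eps V_{\max}}{1-\eps}}\right]\frac1{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
In the other direction, for each $\kappa>0$ there is a memoryless MAC with countable alphabets, $C'(0)=\kappa$ and $V_{\max}\le27$, such that
\begin{equation}\label{eq:intro-exact}
R^\star(n,\eps)=C+\sqrt{\frac{2\kappa}{n}\log\frac1{1-\eps}}+o\Big(\frac1{\sqrt n}\Big)\qquad\text{for every }\eps\in(0,1).
\end{equation}
The coefficient in \eqref{eq:intro-exact} is the $\eps$-quantile of a Rayleigh distribution, and so it is always positive. Under a stability condition on the information variance, we also find the exact worst case when wringing and channel noise both contribute. The same construction shows that the hypothesis $C'(0)<\infty$ cannot be dropped. With $V_{\max}\le27$, the excess $R^\star(n,\eps)-C$ can decay as slowly as $(\log n)^{-\rho}$, for any $\rho>1$. All our examples have infinite alphabets, and our optimality claims concern the ordinary sum rate.

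The converse rests on a wringing lemma that integrates over all dependence levels up to a given one. Its proof penalizes dependence by a multiple of the mutual information, in the spirit of the change-of-measure converses of Tyagi and Watanabe \cite{TW}, and the integration resembles Herbst's argument \cite{Ledoux}. In the examples, part of the channel works only when the two inputs are adjacent in certain random graphs. Noorzad, Effros, Langberg and Ho \cite{NELH} used a random matrix in a similar role to obtain large gains from encoder cooperation. Here the encoders do not cooperate. They gain rate by keeping the same vertices for many channel uses, so that the risk of non-adjacency is charged to the error probability only once.

Sec.~\ref{sec:prelim} fixes definitions. Sec.~\ref{sec:lemma} proves the wringing lemma, and Sec.~\ref{sec:fbl} derives a finite blocklength bound from it. Sec.~\ref{sec:asym} states the asymptotic results and proves the converses. Sec.~\ref{sec:example} constructs the extremal channels, and Sec.~\ref{sec:concl} lists open questions. Two technical verifications are in the appendices.

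\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $|x|^+=\max\{x,0\}$. The standard Gaussian tail function is $\mathsf Q$. We write $D(P\|Q)$ and $V(P\|Q)$ for the mean and variance of $\log\frac{dP}{dQ}$ under $P$. If $P$ is a distribution on a product of two finite sets, then $P_1,P_2$ are its marginals, $H(P)$ is its entropy, and $I(P)=H(P_1)+H(P_2)-H(P)$. Throughout, $\eps\in(0,1)$ and
\[
\ell=\log\frac1{1-\eps}.
\]

The \emph{wringing dependence} \cite{Kosut}, written $\Delta(X;Y)$ or $\Delta(P_{XY})$, is the infimum of those $\delta\ge0$ for which some distributions $Q_X,Q_Y$ satisfy
\begin{equation}\label{eq:wd}
P_{XY}(\mathcal A\times\mathcal B)^{1+\delta}\le Q_X(\mathcal A)\,Q_Y(\mathcal B)\quad\text{for all events }\mathcal A,\mathcal B.
\end{equation}
It lies in $[0,1]$, vanishes exactly when $X$ and $Y$ are independent, and does not increase when functions are applied to $X$ and $Y$ separately \cite[Thm.~2]{Kosut}.

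\subsection{Problem Setup}

A MAC assigns an output distribution $W_{xy}$ to each input pair $(x,y)$, and is used memorylessly. An $(n,M_1,M_2,\eps)$ code sends independent uniform messages from $[M_1]$ and $[M_2]$ in $n$ uses, with average error probability at most $\eps$. Each user's codewords may be subject to an additive cost constraint. We take the encoders to be deterministic. This loses nothing, because drawing each codeword once from a stochastic encoder preserves the expected error probability.

For $\alpha\in[0,1]$, let $R^\star_\alpha(n,\eps)$ be the supremum of $\frac1n(\log M_1+\alpha\log M_2)$ over such codes. Exchanging the users covers the other weights. Following \cite{Kosut}, put
\begin{align*}
C_\alpha(\delta)&=\sup\big[\alpha I(X,Y;Z|U)+(1-\alpha)I(X;Z|Y,U)\big],\\
V_{\max}&=\sup\max\big\{\E V(W_{XY}\|P_{Z|U}),\ \E V(W_{XY}\|P_{Z|YU}),\ \E V(W_{XY}\|P_{Z|XU})\big\}.
\end{align*}
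Both suprema range over distributions $P_{UXY}$ that meet the cost constraints in expectation. The first also requires $\Delta(P_{XY|U=u})\le\delta$ for all $u$. Thus $C_\alpha=C_\alpha(0)$ is the weighted sum capacity, which we always assume to be finite. We use the upper derivative
\[
C'_\alpha(0)=\limsup_{\delta\downarrow0}\frac{C_\alpha(\delta)-C_\alpha}{\delta}.
\]
The subscript is omitted when $\alpha=1$. Without cost constraints, $U$ can be taken to be constant.

\section{An Integrated Wringing Lemma}\label{sec:lemma}

The proof of \eqref{eq:kosut} fixes one level $\delta$. It pays once for shrinking the code until the dependence is at most $\delta$, and again for the dependence that remains, each time at the worst-case price. The next lemma couples the two losses by following an optimal distribution as $\delta$ varies.

\begin{lemma}\label{lem:wring}
Let $\Omega\subset[M_1]\times[M_2]$ be nonempty, let $f:\Omega\to\mathbb R$, and put $\Phi(P)=H(P)+\E_Pf$ for distributions $P$ on $\Omega$. Let $h:[0,\theta]\to\mathbb R$ be nondecreasing, where $\theta>0$. Suppose that $\Phi(P)\le h(\delta)$ whenever $0<\delta\le\theta$ and $\Delta(P)\le\delta$. Then every distribution $P$ on $\Omega$ satisfies
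\[
\Phi(P)\le\frac1\theta\int_0^\theta h(\delta)\,d\delta+\frac{I(P)}\theta.
\]
\end{lemma}

\begin{IEEEproof}
Let $J_\delta(P)=\delta\Phi(P)-I(P)$ and $F(\delta)=\max_PJ_\delta(P)$. Fix $\delta>0$ and a maximizer $P$. We first show that $\Delta(P)\le\delta$. On the support of $P$, define
\[
\psi(i,j)=\delta f(i,j)-(1+\delta)\log P(i,j)+\log P_1(i)+\log P_2(j).
\]
For every $P'\ll P$,
\[
J_\delta(P')=\E_{P'}\psi-(1+\delta)D(P'\|P)+D(P'_1\|P_1)+D(P'_2\|P_2).
\]
The three divergences are of second order in $P'-P$, so optimality of $P$ forces $\psi$ to be constant. The constant is $J_\delta(P)$. Using optimality again,
\begin{equation}\label{eq:hyper}
D(P'_1\|P_1)+D(P'_2\|P_2)\le(1+\delta)D(P'\|P).
\end{equation}
Take $P'$ to be $P$ conditioned on a rectangle $\mathcal A\times\mathcal B$ of positive probability. The left side is at least $-\log(P_1(\mathcal A)P_2(\mathcal B))$, and the right side equals $-(1+\delta)\log P(\mathcal A\times\mathcal B)$. This gives \eqref{eq:wd} with the marginals of $P$ as $Q_X,Q_Y$.

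Since $\Phi$ is bounded, $F$ is convex and Lipschitz. Point masses show that $F(0)=0$. Wherever $F$ is differentiable, $F'(\delta)$ is the value of $\Phi$ at a maximizer, and is therefore at most $h(\delta)$. Hence $J_\theta(P)\le F(\theta)\le\int_0^\theta h$ for every $P$.
\end{IEEEproof}

Inequality \eqref{eq:hyper} is the entropic form of hypercontractivity \cite{CCE,Nair}. The maximizers therefore have a property stronger than small wringing dependence, which bears on the question in \cite[Sec.~VII]{Kosut} of whether wringing can use hypercontractivity directly. We will need only the weaker property.

\section{Finite Blocklength Converse Bound}\label{sec:fbl}

\begin{theorem}\label{thm:fbl}
For any MAC, $\alpha\in[0,1]$ and $\theta\in(0,1]$, every $(n,M_1,M_2,\eps)$ code satisfies
\[
\log M_1+\alpha\log M_2\le\frac n\theta\int_0^\theta C_\alpha(\delta)\,d\delta+\Big(1+\frac1\theta\Big)\ell+\sqrt{\frac{n\eps V_{\max}}{1-\eps}}.
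\]
\end{theorem}

\begin{IEEEproof}
Assume that the right side is finite. We may also assume $C_\alpha(\theta)<\infty$, by proving the bound for smaller $\theta$ and taking a limit. Let $T_{ij}(z^n)$ be the probability that the decoder outputs $(i,j)$ on seeing $z^n$. Let $c_{ij}$ be the probability of correct decoding when $(i,j)$ is sent, and let $\Omega=\{(i,j):c_{ij}>0\}$.

Draw the message pair from a distribution $P$ on $\Omega$ with $\Delta(P)\le\delta$. The resulting inputs satisfy $\Delta(X_t;Y_t)\le\delta$ at each time $t$. Let $U$ be independent and uniform on $[n]$, and write $(X,Y,Z)=(X_U,Y_U,Z_U)$. Then $P_{UXY}$ is feasible for both $C_\alpha(\delta)$ and $V_{\max}$.

Put $Q=\prod_tP_{Z_t}$ and $\beta_{ij}=\E_QT_{ij}$. For $(i,j)$ in the support of $P$, let $\imath_{ij}$ be the log-likelihood ratio of the output law given $(i,j)$ with respect to $Q$. Denote its mean and variance under that law by $D_{ij}$ and $V_{ij}$. With expectations under the same law, Jensen's inequality gives
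\[
\beta_{ij}\ge\E[T_{ij}e^{-\imath_{ij}}]\ge c_{ij}\exp\{-\E[T_{ij}\imath_{ij}]/c_{ij}\}.
\]
The variance of $T_{ij}$ is at most $c_{ij}(1-c_{ij})$. Applying Cauchy--Schwarz to its covariance with $\imath_{ij}$, we get for every $a>0$
\begin{equation}\label{eq:pair}
\log\frac{c_{ij}}{\beta_{ij}}\le D_{ij}+\sqrt{\frac{1-c_{ij}}{c_{ij}}V_{ij}}\le D_{ij}+\frac a2V_{ij}+\frac{1-c_{ij}}{2ac_{ij}}.
\end{equation}
Since $\sum_{i,j}\beta_{ij}\le1$, Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
H(P)+\E_P\log c\le\E_P\log(c/\beta).
\end{equation}
Set $f=\log c-(1-c)/(2ac)$, which does not depend on $P$. Then \eqref{eq:pair} and \eqref{eq:gibbs} yield
\[
\Phi(P)\le nI(X,Y;Z|U)+anV_{\max}/2.
\]
Now repeat the argument with $Q$ replaced by $\prod_tP_{Z_t|Y_t=y_t(j)}$, where $y^n(j)$ is the $j$th codeword of user 2. This time $\sum_i\beta_{ij}\le1$ for each $j$ in the support of $P_2$, so
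\[
\Phi(P)\le\log M_2+nI(X;Z|Y,U)+anV_{\max}/2.
\]
Combining the two bounds shows that Lemma~\ref{lem:wring} applies with
\[
h(\delta)=(1-\alpha)\log M_2+nC_\alpha(\delta)+anV_{\max}/2.
\]

We evaluate its conclusion at $P^*(i,j)=c_{ij}/(M_1M_2\bar c)$, where $\bar c\ge1-\eps$ is the average success probability. This distribution satisfies
\begin{equation}\label{eq:star}
H(P^*)+\E_{P^*}\log c\ge\log(M_1M_2)-\ell,\qquad
\E_{P^*}\frac1c\le\frac1{1-\eps},\qquad
I(P^*)\le\E_{P^*}\log\frac c{1-\eps}\le\ell.
\end{equation}
The last bound holds because $I(P^*)$ is at most the divergence of $P^*$ from the uniform distribution on $[M_1]\times[M_2]$. Therefore
\[
\log M_1+\alpha\log M_2\le\frac n\theta\int_0^\theta C_\alpha(\delta)\,d\delta+\Big(1+\frac1\theta\Big)\ell+\frac{anV_{\max}}2+\frac{\eps}{2a(1-\eps)}.
\]
Taking the infimum over $a$ finishes the proof.
\end{IEEEproof}

\section{Asymptotic Results}\label{sec:asym}

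We state two converses and then the theorem that matches them. The first converse has the same hypotheses as \cite[Thm.~7]{Kosut}.

\begin{theorem}\label{thm:general}
If $C'_\alpha(0)$ and $V_{\max}$ are finite, then
\[
R^\star_\alpha(n,\eps)\le C_\alpha+\left[\sqrt{2C'_\alpha(0)\,\ell}+\sqrt{\frac{\eps V_{\max}}{1-\eps}}\right]\frac1{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\]
\end{theorem}

For $\eps<\lambda<1$ we have $\log\frac\lambda{\lambda-\eps}>\ell$ and $\frac1{1-\lambda}>\frac\eps{1-\eps}$. Thus both terms of \eqref{eq:kosut} are improved.

The second converse treats the channel noise exactly. It assumes that near-optimal inputs have an almost constant conditional information variance. For an input distribution $P_{XY}$, define the centered information density
\[
\xi=\log\frac{dW_{XY}}{dP_Z}(Z)-D(W_{XY}\|P_Z).
\]

\begin{definition}\label{def:stable}
A MAC without cost constraints has \emph{stable variance} $V$ if $V_{\max}<\infty$ and the following holds. Along every sequence of finitely supported input distributions with $\Delta(X;Y)\to0$ and $I(X,Y;Z)\to C$, the variables $\xi^2$ are uniformly integrable and $\E|V(W_{XY}\|P_Z)-V|\to0$.
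\end{definition}

For example, a deterministic channel with countable alphabets and finite capacity has stable variance $0$. For $\kappa>0$ and $V\ge0$, let
\begin{equation}\label{eq:B}
B(\kappa,V,\eps)=\sup_{0<\lambda<\eps}\left[\sqrt{2\kappa\log\frac{1-\lambda}{1-\eps}}-\sqrt V\,\Qi(\lambda)\right].
\end{equation}
In particular $B(\kappa,0,\eps)=\sqrt{2\kappa\ell}$.

\begin{theorem}\label{thm:stable}
If a MAC has stable variance $V$, and $C'(0)\le\kappa$ for some $\kappa\in(0,\infty)$, then
\[
R^\star(n,\eps)\le C+\frac{B(\kappa,V,\eps)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\]
\end{theorem}

The bounds in \cite{Kosut} minimize over an expurgation threshold $\lambda>\eps$. In \eqref{eq:B} we maximize over $\lambda<\eps$, and $\lambda$ will turn out to be the part of the error probability that an optimal code spends on noise.

Call $\phi:[0,1]\to[0,\infty)$ \emph{admissible} if it is continuous, concave and strictly increasing, with $\phi(0)=0$ and $\phi(\delta)\log(1/\delta)\to0$ as $\delta\to0$. For such a function define
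\[
\Psi(x)=\inf_{0<\theta\le1}\frac1\theta\Big(x+\int_0^\theta\phi(\delta)\,d\delta\Big).
\]
If $C(\delta)\le C+\phi(\delta)$ for all $\delta$ and $V_{\max}<\infty$, then Thm.~\ref{thm:fbl} gives
\begin{equation}\label{eq:psi-upper}
R^\star(n,\eps)\le C+\Psi(\ell/n)+O(1/\sqrt n).
\end{equation}
Our main result is that Thm.~\ref{thm:stable} and \eqref{eq:psi-upper} are attained.

\begin{theorem}\label{thm:example}
Let $\phi$ be admissible and let $V\ge0$. There is a MAC with countable alphabets, no cost constraints, finite capacity and stable variance $V$, such that $C(\delta)\le C+\phi(\delta)$ on $[0,1]$ and the following hold for every $\eps\in(0,1)$.
\begin{enumerate}
\item If $\phi(\delta)=\kappa\delta$, then $C'(0)=\kappa$ and
\[
R^\star(n,\eps)=C+\frac{B(\kappa,V,\eps)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\]
\item If $\phi(\delta)/\delta\to\infty$ as $\delta\to0$, then
\[
R^\star(n,\eps)=C+(1+o(1))\,\Psi(\ell/n).
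\]
\end{enumerate}
When $V=0$, the channel has $V_{\max}\le27$.
\end{theorem}

Hence $B(\kappa,V,\eps)$ is the largest second-order coefficient among channels with stable variance $V$ and $C'(0)=\kappa$. The case $V=0$ gives \eqref{eq:intro-exact} and the following two consequences.

\begin{corollary}\label{cor}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item The bound \eqref{eq:intro-upper} becomes false if its wringing term is multiplied by any constant less than $1$, even if its variance term is replaced by an arbitrary finite nondecreasing function of $V_{\max}$.
\item For each $\rho\in(0,1/2)$, some MAC with countable alphabets and $V_{\max}\le27$ has $R^\star(n,\eps)-C\sim(\ell/(\rho n))^\rho$. For each $\rho>1$, some such MAC has $R^\star(n,\eps)-C\sim(\log n)^{-\rho}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For the first claim, let $\kappa\to\infty$ in \eqref{eq:intro-exact}. For the second, the function $\phi(\delta)=\delta^{\rho/(1-\rho)}$ has $\Psi(x)=(x/\rho)^\rho$ for small $x$. The function $\phi(\delta)=(1+\rho+\log(1/\delta))^{-\rho}$ is admissible for $\rho>1$, and has $\Psi(x)\sim(\log(1/x))^{-\rho}$. Here the upper bound comes from $\theta=x\log^{2\rho}(1/x)$, and the lower bound from $\Psi(x)\ge\min\{1,x^{-1}\int_0^x\phi\}$.
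\end{IEEEproof}

The second claim shows that the derivative condition in \cite[Cor.~8]{Kosut} cannot be omitted. The effect needs two users: with one user $C(\delta)$ is constant, and finite $V_{\max}$ already gives an $O(1/\sqrt n)$ converse.

\subsection{Proof of Thm.~\ref{thm:general}}

Take $\kappa>C'_\alpha(0)$, so that $C_\alpha(\delta)\le C_\alpha+\kappa\delta$ for small $\delta$. Apply Thm.~\ref{thm:fbl} with $\theta=\sqrt{2\ell/(n\kappa)}$, for which $n\kappa\theta/2+\ell/\theta=\sqrt{2n\kappa\ell}$. Then let $\kappa$ decrease to $C'_\alpha(0)$.

\subsection{Proof of Thm.~\ref{thm:stable}}\label{sec:stable-proof}

We keep the notation of Sec.~\ref{sec:fbl}, with $Q=\prod_tP_{Z_t}$. Fix $b>0$ and $\eta\in(0,1/2)$. Put $\theta=b/\sqrt n$ and
\[
\gamma(c)=\sqrt V\,\Qi(\min\{c,1-\eta\})+\eta/c,\qquad 0<c\le1.
\]
The following central limit refinement of \eqref{eq:pair} is proved in Appendix~\ref{app:clt}.

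\begin{lemma}\label{lem:clt}
Uniformly over codes of length $n$, levels $\delta\in(0,\theta]$, and distributions $P$ on $\Omega$ with $\Delta(P)\le\delta$,
\[
\E_P\log(c/\beta)\le nC(\delta)+\sqrt n\,\E_P\gamma(c)+o(\sqrt n).
\]
\end{lemma}

By \eqref{eq:gibbs}, Lemma~\ref{lem:wring} now applies with $f=\log c-\sqrt n\,\gamma(c)$ and $h(\delta)=nC(\delta)+o(\sqrt n)$. Evaluating at $P^*$ and using \eqref{eq:star},
\[
\frac{\log(M_1M_2)-nC}{\sqrt n}\le\frac{\kappa b}2+\E_{P^*}\Big[\gamma(c)+\frac1b\log\frac c{1-\eps}\Big]+o(1).
\]
We have $\E_{P^*}[\eta/c]\le\eta/(1-\eps)$ and $c\le\min\{c,1-\eta\}/(1-\eta)$. Letting $n\to\infty$ and then $\eta\to0$ gives
\begin{equation}\label{eq:saddle}
\limsup_{n\to\infty}\sqrt n\,(R^\star(n,\eps)-C)\le\frac{\kappa b}2+\sup_{y<\ell}\Big[\frac yb+G(y)\Big],
\qquad G(y)=\sqrt V\,\Qi\big((1-\eps)e^y\big).
\end{equation}
If $V=0$, take $b=\sqrt{2\ell/\kappa}$.

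Suppose $V>0$. The substitution $1-\lambda=(1-\eps)e^y$ shows that $B$ is the supremum of $\sqrt{2\kappa y}+G(y)$ over $0<y<\ell$. The square root has infinite slope at $0$, and $G(y)\to-\infty$ as $y\uparrow\ell$, so the supremum is attained at an interior point $y^*$. Choose $b=\sqrt{2y^*/\kappa}$. Stationarity then reads $G'(y^*)=-1/b$. The function $G$ is concave, because $\log\mathsf Q$ is concave and decreasing. Hence $y^*$ also attains the supremum in \eqref{eq:saddle}, and the right side of \eqref{eq:saddle} equals $\sqrt{2\kappa y^*}+G(y^*)=B$.

\section{Extremal Multiple-Access Channels}\label{sec:example}

This section proves Thm.~\ref{thm:example}. We first describe the idea informally. Each input contains a polynomial, chosen from $N$ possibilities. A side output reveals evaluations of each user's polynomial at a low rate $g$. A main output works only if the two polynomials are adjacent in a random graph of density $N^{-\delta_1}$, which is close to $1$.

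If the inputs have wringing dependence noticeably below $\delta_1$, they can stay adjacent only when one user nearly freezes its polynomial. The side output then contributes about $g$ to the capacity. A code can obtain $2g$ by having both users choose freely and hold their polynomials for $(\log N)/g$ channel uses. Each such block multiplies the success probability by $N^{-\delta_1}$. An extra rate $g$ therefore costs $ng\delta_1$ out of the budget $\ell$. Running many levels $\delta_j$ in parallel reproduces the integral in Thm.~\ref{thm:fbl}. Different blocklengths are served by different modes of a single channel.

\subsection{Construction}

For large integers $k$, let $\theta_k=\exp(-k^{2/3})$ and $\phi_k=\phi(\theta_k)$. Then $\theta_{k-1}/\theta_k\to1$, and concavity gives $\phi_{k-1}/\phi_k\to1$. By admissibility we can choose integers $m_k\to\infty$ with
\[
m_k\le\log(1/\theta_k),\qquad m_k^3\,\phi_k\log(1/\theta_k)\to0.
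\]
Let $q_k$ be the least power of two for which $L_k=\log q_k$ is at least $m_k^2\log(1/\theta_k)$. Define
\begin{gather*}
g_k=\frac{\phi_k}{m_k},\qquad \tau_k=\phi_k+2g_k,\qquad p_k=\frac{g_k}{L_k},\qquad s_k=\lceil\theta_k^{-4}\rceil,\\
r_k=\Big\lceil\frac1{\theta_km_k^2L_k}\Big\rceil,\qquad N_k=q_k^{r_k},\qquad
\delta_{k,j}=\phi^{-1}(jg_k)+\frac{\theta_k}{m_k}\quad(j\in[m_k]).
\end{gather*}
Let $\mathcal F_k$ be the set of the $N_k$ polynomials of degree less than $r_k$ over $\mathbb F_{q_k}$. When $k$ is fixed we often drop it from the notation, except in $\phi_k$. The definitions give $\theta/m\le\delta_j\le2\theta$ and, as $k\to\infty$,
\begin{equation}\label{eq:params}
1\le\theta m^2\log N\le1+o(1),\qquad r=\theta^{-1+o(1)},\qquad \phi_kL\to0,\qquad mp=O(k^{-4/3}).
\end{equation}

The graphs we need are two-source extractors. Their existence follows from the standard counting argument of Chor and Goldreich \cite{CG}.

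\begin{lemma}\label{lem:graph}
For all large $k$ and each $j\in[m]$, there is a set $\Gamma_{k,j}\subset\mathcal F_k\times\mathcal F_k$ such that
\[
\big|(\mu\times\nu)(\Gamma_{k,j})-N^{-\delta_j}\mu(\mathcal F_k)\nu(\mathcal F_k)\big|\le\theta
\]
for all measures $\mu,\nu$ on $\mathcal F_k$ with total mass at most $1$ and all atoms at most $1/s$.
\end{lemma}

\begin{IEEEproof}
Include each pair independently with probability $N^{-\delta_j}$. By bilinearity it is enough to consider extreme measures. These put mass $1/s$ on each of at most $s$ points, so there are at most $(N+1)^{2s}$ pairs of them. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-2\theta^2s^2}$. For large $k$ we have $\theta^2s\ge\theta^{-2}$ and $\log(N+1)\le\theta^{-1}$, so the union bound is less than $1$.
\end{IEEEproof}

Choose $k_0$ so that Lemma~\ref{lem:graph} holds for $k\ge k_0$ and $\sum_{k\ge k_0}2m_kp_k\le1$. We will enlarge $k_0$ finitely many times, in a way that depends only on $\phi$ and the sequence $m_k$. The \emph{modes} are $0$ and the integers $k\ge k_0$. For mode $0$ set $m_0=\phi_0=g_0=\tau_0=L_0=0$.

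Choose $d\ge2$ and a random variable $\Xi$ on $\mathbb Z_d$ for which $\log P_\Xi(\Xi)$ has variance $V$. If $V=0$, take $d=2$ and $\Xi=0$. If $V>0$, take $d$ large, spread a mass in $(0,1/2)$ evenly over the nonzero elements, and adjust that mass by continuity.

The inputs have the form
\[
x=(x_0,k,u_1,\dots,u_{m_k}),\qquad y=(y_0,k',v_1,\dots,v_{m_{k'}}),
\]
where $x_0\in\{0,1\}$, $y_0\in\mathbb Z_d$, $k$ and $k'$ are modes, $u_j\in\mathcal F_k$ and $v_j\in\mathcal F_{k'}$. Call the inputs \emph{compatible} if $k=k'$ and $(u_j,v_j)\in\Gamma_{k,j}$ for all $j\in[m_k]$. The output $Z=(Z_1,Z_2,Z_3)$ has three components, which are independent given the inputs.
\begin{enumerate}
\item If the inputs are compatible in mode $k$, then $Z_1$ is the output of a binary symmetric channel with input $x_0$ and capacity $\log2-\tau_k$. Otherwise $Z_1$ is a fair coin. We take $k_0$ large enough that $\tau_k<\log2$, and take the crossover probability below $1/2$.
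\item $Z_2=y_0+\Xi$ in $\mathbb Z_d$.
\item A label $S$ is drawn independently of the inputs. It equals $(k,j,\sigma)$ with probability $p_k$, for each $k\ge k_0$, $j\in[m_k]$ and $\sigma\in\{1,2\}$. With the remaining probability, $S$ and $Z_3$ are blank. If $S=(k,j,\sigma)$, then $Z_3=(S,A,E)$ with $A$ uniform on $\mathbb F_{q_k}$. If user $\sigma$ is in mode $k$, then $E$ is the value of that user's $j$th polynomial at $A$. Otherwise $E$ is uniform on $\mathbb F_{q_k}$ and independent of $A$.
\end{enumerate}
All three alphabets are countable, and the channel depends on neither $n$ nor $\eps$. Mode $0$ with independent uniform $x_0,y_0$ achieves mutual information
\[
\bar C=\log2+\log d-H(\Xi).
\]

\subsection{Bounding $C(\delta)$}

\begin{proposition}\label{prop:single}
Suppose $\Delta(X;Y)<\delta\le1/3$, and let $\zeta$ be the probability that the inputs are incompatible. There is a mode $k$ such that both users are in mode $k$ with probability at least $1-3\zeta$, and
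\[
I(X,Y;Z)\le\bar C+\phi(\delta)-g_k-\zeta/2.
\]
\end{proposition}

\begin{IEEEproof}
Fix $Q_X,Q_Y$ satisfying \eqref{eq:wd}, and let $\pi_k$ be the probability that both users are in mode $k$. Since $(1+\delta)/2\le2/3$,
\[
\sum_k\pi_k^{2/3}\le\sum_k\sqrt{Q_X(\text{mode }k)\,Q_Y(\text{mode }k)}\le1.
\]
Thus $1-\zeta\le\sum_k\pi_k\le\max_k\pi_k^{1/3}$. Fix a maximizing $k$. It has $\pi_k\ge(1-\zeta)^3\ge1-3\zeta$.

By conditional independence, $I(X,Y;Z)\le\sum_{i=1}^3I(X,Y;Z_i)$. The inputs are compatible in mode $k$ with probability at least $1-4\zeta$, so
\begin{equation}\label{eq:main}
I(X,Y;Z_1)+I(X,Y;Z_2)\le\bar C-\zeta\log2-(1-4\zeta)\tau_k.
\end{equation}
The term $I(X,Y;Z_3)$ is a sum over labels, and the label $(k',j,\sigma)$ contributes
\begin{equation}\label{eq:label}
p_{k'}I(X,Y;E\,|\,A,S=(k',j,\sigma))\le g_{k'}\,\Prob(\text{user $\sigma$ is in mode }k').
\end{equation}
Hence the labels with $k'\ne k$ contribute at most $6\zeta\phi_{k_0}$ in total. If $k=0$, this proves the claim once $k_0$ is large.

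Let $k\ge k_0$. Call level $j\in[m]$ \emph{open} if $jg<\phi(\delta)$. There are at most $\phi(\delta)/g$ open levels, and by \eqref{eq:label} each contributes at most $2g$.

Now fix a level $j$ that is not open. Then $\delta\le\theta$ and $\delta\le\delta_j-\theta/m$. Call $u\in\mathcal F_k$ \emph{heavy} for user 1 if $Q_X(\text{mode }k,\,u_j=u)>1/s$. At most $s$ polynomials are heavy. Say that user 1 is \emph{light} if it is in mode $k$ and $u_j$ is not heavy, and put $\mu(u)=Q_X(\text{light},\,u_j=u)$. Make the same definitions for user 2 with $Q_Y$, obtaining a measure $\nu$. Let $w$ be the probability, under $P_{XY}$, that both users are light. We claim that
\begin{equation}\label{eq:w}
w\le2m^3(\zeta+5\theta).
\end{equation}

Let $w'\ge w-\zeta$ be the probability that both users are light and $(u_j,v_j)\in\Gamma_{k,j}$. This event is a union of $N$ rectangles, one for each value of $u_j$. Write $\Gamma(u)$ for the set of neighbors of $u$ in $\Gamma_{k,j}$. By \eqref{eq:wd} and H\"older's inequality,
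\begin{equation}\label{eq:holder}
w'\le\sum_{u\in\mathcal F_k}\big(\mu(u)\nu(\Gamma(u))\big)^{1/(1+\delta)}\le\big(N^\delta(\mu\times\nu)(\Gamma_{k,j})\big)^{1/(1+\delta)}.
\end{equation}
We will use the inequality $z^{1+\delta}\ge z-\delta$ for $z\in[0,1]$. The event that not both users are light is a disjoint union of two rectangles. By \eqref{eq:wd}, its $Q_X\times Q_Y$ measure is at least $1-w-2\delta$, so $\mu(\mathcal F_k)\nu(\mathcal F_k)\le w+2\delta$. Raising \eqref{eq:holder} to the power $1+\delta$ and applying Lemma~\ref{lem:graph} gives
\[
w-\zeta-\delta\le N^{\delta-\delta_j}(w+2\delta)+N^\delta\theta.
\]
By \eqref{eq:params}, $N^{\delta-\delta_j}\le e^{-1/m^3}\le1-1/(2m^3)$, and $N^\delta\le2$ for large $k_0$. Since $\delta\le\theta$, this proves \eqref{eq:w}.

Consider the variable that records whether user $\sigma$ is outside mode $k$, is light, or uses a heavy polynomial, and in the last case which one. It takes at most $s+2$ values. Given this variable and $A$, the symbol $E$ is independent of the inputs unless the user is light. Therefore
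\[
I(X,Y;E\,|\,A,S=(k,j,\sigma))\le\log(s+2)+L\,\Prob(\text{user $\sigma$ is light}).
\]
The two users' probabilities of being light sum to at most $1+w$. So, for large $k_0$, level $j$ contributes at most
\[
g\Big(1+w+\frac{2\log(s+2)}L\Big)\le g\Big(1+2m^3\zeta+10m^3\theta+\frac9{m^2}\Big)\le g\Big(1+\frac1m+2m^3\zeta\Big).
\]
Summing over all levels, the labels of mode $k$ contribute at most $\phi_k+g+2m^3\phi_k\zeta+\phi(\delta)$. Together with \eqref{eq:main} and $\tau_k=\phi_k+2g$, this gives
\[
I(X,Y;Z)\le\bar C+\phi(\delta)-g-\zeta\big(\log2-4\tau_k-6\phi_{k_0}-2m^3\phi_k\big).
\]
For large $k_0$, the factor multiplying $\zeta$ is at least $1/2$ for all $k\ge k_0$.
\end{IEEEproof}

By continuity of $\phi$, the proposition shows that $C=\bar C$ and that $C(\delta)\le C+\phi(\delta)$ for $\delta<1/3$. For arbitrary inputs, \eqref{eq:label} gives $I(X,Y;Z)\le C+2\phi_{k_0}$. Requiring $2\phi_{k_0}\le\phi(1/3)$ therefore extends the bound to all $\delta\in[0,1]$.

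\subsection{Codes Above Capacity}

\begin{proposition}\label{prop:code}
Fix $0<\lambda<\eps$ and $0<\ell_0<\log\frac{1-\lambda}{1-\eps}$. Then
\[
R^\star(n,\eps)\ge C+(1-o(1))\,\Psi(\ell_0/n)-\sqrt{V/n}\;\Qi(\lambda).
\]
\end{proposition}

\begin{IEEEproof}
We first choose a mode. Let $e_k=g_k\sum_{j=1}^{m_k}\delta_{k,j}$, so that $g_k\theta_k\le e_k\le2\phi_k\theta_k$. Since $\phi^{-1}$ is increasing,
\[
e_k\le\int_0^{\phi_k}\phi^{-1}(z)\,dz+2g_k\theta_k=\theta_k\tau_k-\int_0^{\theta_k}\phi(\delta)\,d\delta.
\]
Hence $\Psi(e_k)\le\tau_k$. Given $n$, let $k\ge k_0$ be the least mode with $ne_k\le\ell_0$. Then $k\to\infty$ with $n$, and $ne_{k-1}>\ell_0$ for large $n$. It follows that
\begin{equation}\label{eq:choice}
\Psi(\ell_0/n)\le\tau_{k-1}=(1+o(1))\phi_k,\qquad
\frac{\ell_0}{3\phi_k\theta}\le n\le\frac{\ell_0}{g\theta}.
\end{equation}

Both users stay in mode $k$. Let $n_0=\lceil(1+1/m)r/p\rceil$, and divide the $n$ uses into $T=\lfloor n/n_0\rfloor$ blocks of length at least $n_0$. We have $r/p=(\log N)/g$, so \eqref{eq:params} and \eqref{eq:choice} give
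\begin{equation}\label{eq:T}
T\to\infty,\qquad T\le\ell_0m^2,\qquad (1-o(1))ng\le T\log N\le ng.
\end{equation}
The first part of each user's message consists of $m$ arbitrary polynomials per block, which the user sends unchanged throughout the block. Together these two parts carry $2mT\log N=(2-o(1))n\phi_k$ nats.

The receiver recovers a polynomial as soon as it has $r$ evaluations at distinct points. In the first $n_0$ uses of a block, the number of occurrences of a given label has mean at least $r+r/m$ and variance at most $3r$. By Chebyshev's inequality it is less than $r$ with probability at most $3m^2/r$. The first $r$ evaluation points contain a repeat with probability at most $r^2/q$. Thus all polynomials are recovered except with probability at most
\[
2mT\big(3m^2/r+r^2/q\big)=o(1),
\]
where we used $m\le\log(1/\theta)$, $r=\theta^{-1+o(1)}$ and $q\ge\theta^{-m^2}$.

For large $k$ we have $N\ge s$ and $N^{-\delta_j}\ge1/2$. Lemma~\ref{lem:graph}, applied to uniform measures, then shows that $\Gamma_{k,j}$ has density at least $N^{-\delta_j}(1-2\theta)$. The $2mT$ polynomials are independent and uniform. By \eqref{eq:T}, the inputs are therefore compatible at all $n$ times with probability at least
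\[
(1-2\theta)^{mT}\exp\Big\{-T\log N\sum_j\delta_j\Big\}\ge(1-2\ell_0m^3\theta)\,e^{-ne_k}\ge e^{-\ell_0}-o(1).
\]

The second parts of the messages are sent through $x_0$ and $y_0$ with point-to-point codes of length $n$. We use Shannon's bound \cite[Thm.~2]{PPV}: some code of size $M$ has average error probability at most $\Prob(\imath\le\log M+\log n)+1/n$, where $\imath$ is the $n$-letter information density under uniform inputs.

When the inputs are compatible throughout, user 1 sees a binary symmetric channel. Its information variance tends to zero because $\tau_k\to0$. By Chebyshev's inequality, user 1 can send $n(\log2-\tau_k)-o(\sqrt n)$ nats with error probability $o(1)$. By the central limit theorem, or trivially if $V=0$, user 2 can send
\[
n(\log d-H(\Xi))-\sqrt{nV}\,\Qi(\lambda)-o(\sqrt n)
\]
nats through $Z_2$ with error probability at most $\lambda$. This last transmission is independent of everything else.

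The overall success probability is at least $(1-\lambda)e^{-\ell_0}-o(1)$, which exceeds $1-\eps$ for large $n$. Since $\tau_k=(1+o(1))\phi_k$, the total message size is
\[
\log(M_1M_2)\ge nC+(1-o(1))n\phi_k-\sqrt{nV}\,\Qi(\lambda)-o(\sqrt n).
\]
Concavity gives $\phi(\delta)\ge\phi(1)\delta$, and so $\Psi(x)\ge\sqrt{2\phi(1)x}$. The claim now follows from \eqref{eq:choice}, with the $o(\sqrt n)$ term absorbed into the factor $1-o(1)$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:example}}

We have shown that $C(\delta)\le C+\phi(\delta)$. Appendix~\ref{app:var} verifies that the channel has stable variance $V$, and that $V_{\max}\le27$ when $V=0$.

Suppose $\phi(\delta)=\kappa\delta$. Then $\Psi(x)=\sqrt{2\kappa x}$ for small $x$. Taking the supremum over $\ell_0$ and $\lambda$ in Prop.~\ref{prop:code} gives the coefficient $B(\kappa,V,\eps)$, and Thm.~\ref{thm:stable} gives the matching converse. The function $B$ is strictly increasing in $\kappa$. This is clear for $V=0$, and for $V>0$ it holds because the supremum is attained at some $y^*>0$ (Sec.~\ref{sec:stable-proof}). So $C'(0)<\kappa$ would contradict Thm.~\ref{thm:stable}, and $C'(0)=\kappa$.

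Suppose instead that $\phi(\delta)/\delta\to\infty$. For any $K$ we have $\phi(\delta)\ge K\delta$ near zero, so $\Psi(x)\ge\sqrt{2Kx}$ for small $x$. Terms of order $1/\sqrt n$ are thus negligible next to $\Psi(\ell/n)$, and \eqref{eq:psi-upper} gives the upper bound. For the lower bound, use $\Psi(\ell_0/n)\ge(\ell_0/\ell)\Psi(\ell/n)$ in Prop.~\ref{prop:code}, and let $\lambda\downarrow0$ and $\ell_0\uparrow\ell$.

\section{Conclusion}\label{sec:concl}

On general alphabets, the wringing term describes rate that independent encoders can actually obtain. The growth of $C(\delta)$ near zero limits how much rate a given error probability can buy, and for linear growth, as well as for every admissible growth with infinite slope, some channel reaches that limit.

Several questions remain. We do not claim that the variance term of Thm.~\ref{thm:general} is optimal, and we do not know the best bound in terms of $C'(0)$, $V_{\max}$ and $\eps$ alone. We have not decided whether the excess over capacity can be larger than order $1/\log n$ when $V_{\max}$ is finite. Finally, our channels use larger and larger inputs as $n$ grows. The normal approximation of \cite{YavasTan} excludes the behavior \eqref{eq:intro-exact} for the finite channels that it covers. It would be interesting to know whether \eqref{eq:intro-exact} can occur with infinite input alphabets and a finite output alphabet.

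\appendices

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

It is enough to prove the bound along an arbitrary sequence of codes, levels $\delta$ and distributions $P$. Let $I_t=I(X_t,Y_t;Z_t)\le C(\delta)$ and $v_{ij}=V_{ij}/n$. Then $\E_PD=\sum_tI_t$ and $\E_Pv\le V_{\max}$. Since $\sqrt{v/c}\le\eta/c+v/(4\eta)$, the first inequality of \eqref{eq:pair} gives
\begin{equation}\label{eq:crude}
\log(c/\beta)\le D+\sqrt{nv/c}\le D+\sqrt n\,\gamma(c)+K\sqrt n\,(1+v)
\end{equation}
for every pair in the support of $P$, where $K$ depends only on $\eta$ and $V$. If $\frac1n\sum_tI_t\le C-n^{-1/4}$, then averaging \eqref{eq:crude} proves the claim for large $n$. We may therefore assume the opposite inequality along the sequence.

Every $I_t$ is at most $C(\theta)=C+o(1)$. Hence $I_t\to C$ uniformly over a set of $n-o(n)$ times. Let $\xi_t$ be the centered information density at time $t$. By Definition~\ref{def:stable},
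\[
\E\big|V(W_{X_tY_t}\|P_{Z_t})-V\big|+\E\big[\xi_t^2\,1(|\xi_t|>n^{1/4})\big]
\]
tends to zero uniformly over that set. At the other times it is at most $2V_{\max}+V$. Consequently
\[
\omega_{ij}=|v_{ij}-V|+\frac1n\sum_t\E\big[\xi_t^2\,1(|\xi_t|>n^{1/4})\,\big|\,i,j\big]
\]
satisfies $\E_P\omega\to0$. Choose positive numbers $a_n\to0$ with $\E_P\omega/a_n\to0$, and call a pair \emph{typical} if $\omega_{ij}\le a_n$. By Markov's inequality,
\[
\E_P[(1+v)1(\text{atypical})]\le(1+V)\,\E_P\omega/a_n+\E_P\omega\to0.
\]
So atypical pairs contribute $o(\sqrt n)$ to the average of the last term in \eqref{eq:crude}. It remains to show that
\begin{equation}\label{eq:typical}
\log(c/\beta)\le D+\sqrt n\,\gamma(c)+O(1)
\end{equation}
uniformly over typical pairs.

Let $c_0=\eta^2/(V+1)<1/4$. For large $n$, typical pairs have $v\le V+1$. If $c\le c_0$, then $\sqrt{v/c}\le\eta/c\le\gamma(c)$, and \eqref{eq:typical} follows from the first inequality of \eqref{eq:crude}.

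Suppose $c>c_0$. Put $c'=\min\{c,1-\eta\}\in[c_0,1-\eta]$, so that $\gamma(c)\ge\sqrt V\,\Qi(c')+\eta$. Given the message pair, the $\xi_t$ are independent with mean zero, and their sum is $\imath-D$. Along any sequence of typical pairs, $(\imath-D)/\sqrt n$ converges in law to $\mathcal N(0,V)$. This follows from the Lindeberg--Feller theorem if $V>0$, in which case the distribution functions converge uniformly, and from Chebyshev's inequality if $V=0$. Since $c'$ lies in a compact subset of $(0,1)$, there is $\eta'>0$, depending only on $\eta$ and $V$, such that for large $n$
\[
\Prob\big(\imath>D+\sqrt n\,\gamma(c)\,\big|\,i,j\big)\le c'-\eta'\le c-\eta'.
\]
Restricting the expectation in $\beta\ge\E[Te^{-\imath}]$ to the complementary event gives $\beta\ge\eta'\exp\{-D-\sqrt n\,\gamma(c)\}$. This proves \eqref{eq:typical}.

\section{Information Variance of the Extremal Channels}\label{app:var}

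Let $Q$ be the output distribution for mode $0$ with independent uniform $x_0,y_0$. Put $\Lambda_{xy}=W_{xy}/Q$ and $\Lambda=P_Z/Q=\E\Lambda_{XY}$. The information density is $\imath=\log\Lambda_{XY}(Z)-\log\Lambda(Z)$. The three output components give
\[
\log\Lambda_{XY}(Z)=\jmath_1+\jmath_2+\jmath_3.
\]
Here $\jmath_1\le\log2$ and $\jmath_2=\log(d\cdot P_\Xi(\Xi))\le\log d$. The term $\jmath_3$ equals $L_k$ if $S=(k,j,\sigma)$ and user $\sigma$ is in mode $k$, and is zero otherwise.

\subsection{Uniform Integrability and $V_{\max}$}

If the users are in modes $k$ and $k'$, the conditional mean of $\jmath_3^2$ is $\phi_kL_k+\phi_{k'}L_{k'}$. This is at most $1$ for large $k_0$. Moreover, by \eqref{eq:params},
\[
\E[\jmath_3^2\,1(\jmath_3>M)\,|\,x,y]\le2\sup_{k:L_k>M}\phi_kL_k\to0\quad\text{as }M\to\infty.
\]
Hence
\[
\chi(M)=\sup_{x,y}\E_{W_{xy}}\big[(|\log\Lambda_{xy}-M|^+)^2\big]
\]
satisfies $\chi(0)\le(1+\log(2d))^2$, and $\chi(M)\to0$ as $M\to\infty$. The function $z\mapsto z(|\log z-M|^+)^2$ is convex, so Jensen's inequality also gives $\E_{P_Z}[(|\log\Lambda-M|^+)^2]\le\chi(M)$.

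For any two distributions $P'\ll Q'$, the variable $\log(dP'/dQ')$ is below $-M$ with $P'$-probability at most $e^{-M}$. Its negative part has second moment at most $\max_{0<z\le1}z\log^2z<1$. It follows that the squares of $\log\Lambda_{XY}(Z)$, $\log\Lambda(Z)$, $\imath$ and each $\jmath_i$ are uniformly integrable over all input distributions, and that
\[
\E\,\imath^2\le4\big((1+\log(2d))^2+1\big).
\]
Since $\xi=\imath-\E[\imath|X,Y]$, the variables $\xi^2$ are uniformly integrable as well. Each of the three quantities in the definition of $V_{\max}$ is an average of $\E\xi^2$ over conditional input distributions. So $V_{\max}$ obeys the same bound as $\E\,\imath^2$, which is less than $27$ when $d=2$.

\subsection{Stability}

Take a sequence of input distributions with $\Delta(X;Y)\to0$ and $I(X,Y;Z)\to C$. Prop.~\ref{prop:single} shows that $\zeta\to0$ and $g_k\to0$, where $k$ is the mode it provides. Each fixed nonzero mode therefore occurs only finitely often, so $\tau_k\to0$ and $\phi_kL_k\to0$. Thus $\jmath_1\to\log2$ and $\jmath_3\to0$ in probability, and by uniform integrability also in mean square. Consequently
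\[
D(P_Z\|Q)=\E[\jmath_1+\jmath_2+\jmath_3]-I(X,Y;Z)\to\bar C-C=0.
\]
By Pinsker's inequality $\E_Q|\Lambda-1|\to0$. Hence $\log\Lambda(Z)\to0$ in probability, and again in mean square. We conclude that $\imath-\log2-\jmath_2\to0$ in mean square.

The variable $\jmath_2$ is independent of the inputs and has variance $V$. The triangle inequality for conditional standard deviations gives
\[
\E\Big(\sqrt{V(W_{XY}\|P_Z)}-\sqrt V\Big)^2\le\E(\imath-\log2-\jmath_2)^2\to0.
\]
By Cauchy--Schwarz, $\E|V(W_{XY}\|P_Z)-V|\to0$. The channel therefore has stable variance $V$.

\end{document}
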